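# The Multiclass Capacity of Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph convolutional network (GCN) compresses a graph into a vector with $d$ coordinates. We ask how many random graph models can be told apart from one such vector, read with limited precision, when the models, the network and the test are all chosen optimally. A channel capacity argument of Magner shows that $k$ models require $d=\Omega(\log k)$, and this was suggested to be the right order. We show that norm-constrained GCNs do not attain it. At a fixed signal-to-noise ratio, the necessary and sufficient dimension is $\Theta(\log^2k)$ for linear and smooth activations, and $\Theta(\log k\sqrt{\log\log k})$ for the ReLU. No Lipschitz activation improves on the latter order, at any depth. We also determine the dependence on the signal-to-noise ratio, including the leading constant when the ratio is large.

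## 1. Introduction

A common way to classify graphs is to embed each one in $\mathbb R^d$ with a graph convolutional network (Kipf and Welling, 2017) and pass the embedding to a classifier. The dimension $d$ is chosen in advance, so one would like to know how many classes a given choice can accommodate.

A first answer comes from counting. At fixed precision, a vector with $d$ bounded coordinates has $e^{\Theta(d)}$ distinguishable values. But a GCN cannot send each class to a point of its choosing. Its input is a random graph whose vertices arrive in random order, and it processes that input by averaging. The number of usable values could therefore be much smaller.

We find this number for the random graph models given by graphons. At a fixed signal-to-noise ratio it is $\exp(\Theta(\sqrt d))$ for smooth activations and $\exp(\Theta(d/\sqrt{\log d}))$ for the ReLU. The first rate comes from the metric entropy of monotone functions. The second comes from the weak regularity lemma.

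### 1.1. Prior work

Magner et al. (2020) proposed evaluating a GCN by how well its noisy output separates two graphons, and treated the case $d=n$, where $n$ is the number of vertices. Magner (2021) let $d$ vary and introduced the problem with $k$ hypotheses. Theorem 9 of that paper uses the capacity of the uniform noise channel to bound $\log k$ by a multiple of $d\log(1+\mathrm{SNR})$. A comment after the theorem argues from packing numbers that this order is correct, but does not examine whether a GCN can produce the packing. We know of no sharper bound for this problem, and of no construction for a growing number of hypotheses.

Loukas (2020) studies a different notion of capacity, which measures communication between nodes during isomorphism testing. Keriven et al. (2020) prove stability of GCNs on large random graphs. Closest to our converse is Levie (2023), who derives generalization bounds from Lipschitz continuity in the cut metric and a covering bound. That continuity theorem assumes bounded node signals, and its constant is exponential in the depth. In our scaling a signal may put mass $n$ on one vertex, and the constant must not depend on depth.

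**Regularity lemmas** The weak regularity lemma of Frieze and Kannan (1999) approximates a graph to within $\delta$ in cut norm using $2^{O(1/\delta^2)}$ parts. Conlon and Fox (2012) showed that this many can be necessary. Spectral versions appear in Szegedy (2011) and Pascadi (2023). We prove the variant that we need, without claiming novelty for it.

**Channels that forget order** Our problem resembles coding for permutation channels (Makur, 2020) and shuffling channels (Shomorony and Heckel, 2021). From the latter we borrow the idea that an unordered string of logarithmic length can pay for its own address. Our converses use the covering method of Yang and Barron (1999), which Tang and Polyanskiy (2023) applied to permutation channels. In these works the channel is given. Here it is a network, and we optimize over it.

### 1.2. Main problem: Distinguishing many graphons from one embedding

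A designer chooses graphons $W_1,\dots,W_k$, a GCN and a test. An index $B$ is drawn uniformly from $[k]$, and a graph $G\sim W_B$ on $n$ vertices is sampled. The test sees a noisy copy $H$ of the embedding of $G$ and returns an estimate $\hat B$. How large can $k$ be if $\Pr[\hat B\ne B]$ is to be small?

### 1.3. Summary of contributions

We determine the order of the largest possible $\log k$ in terms of $d$ and the signal-to-noise ratio $s$.

| Activation | Uniform noise | Gaussian noise |
|---|---|---|
| Linear or smooth | $d\log(1+\sqrt{s/d})$ | $d\log(1+(s/d)^{2/3})$ |
| ReLU, or the best Lipschitz activation | $d\log(1+s/\sqrt{\log d})$ | $d\log(1+s^2/\log d)$ |

At high signal-to-noise ratio we also find the leading constant. All of the rates are attained with identity weight matrices. The converse in the second row rests on a stability theorem whose constant does not depend on depth, dimension or initial embedding.

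## 2. Main results

### 2.1. Notation and preliminaries

Logarithms are natural. A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample $G\sim W$, draw independent uniform positions $u_1,\dots,u_n$, and join each pair $i\neq j$ independently with probability $W(u_i,u_j)$. We fix $\ell\in(0,1/4]$. As in Magner (2021), all graphons satisfy $W\ge\ell$.

Let $A$ be the adjacency matrix of $G$ and $\hat A$ its random walk matrix, with zero rows at isolated vertices. A GCN of dimension $d$ and depth $K\ge 1$ computes

$$\hat M^{(j)}=\sigma\big(\hat A\hat M^{(j-1)}\Theta^{(j-1)}\big)\quad(1\le j\le K),\qquad \hat H=\frac1n\mathbf 1^T\hat M^{(K)},$$

where $\sigma$ acts entrywise. The initial embedding $\hat M^{(0)}\in\mathbb R^{n\times d}$ and the weights $\Theta^{(j)}\in\mathbb R^{d\times d}$ may depend on the hypotheses, but not on the sampled graph.

**Classes of GCNs** Write $\|M^T\|_{op,\infty}$ for the largest $\ell_1$ norm of a column of $M$, and put

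$$P_j=\|\hat M^{(0)T}\|_{op,\infty}\prod_{i<j}\|\Theta^{(i)T}\|_{op,\infty}.$$

**Definition 1 (Smooth GCNs)** *An activation $\sigma$ is* nice *if $\sigma\in C^2$, $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma'\le1$. For such $\sigma$, the class $\mathcal C_\sigma$ consists of the GCNs with activation $\sigma$ and $P_j\le1$ for all $1\le j\le K$.*

**Definition 2 (Lipschitz GCNs)** *The class $\mathcal C_{\rm Lip}$ consists of the GCNs with $P_K\le1$ whose activation is $1$-Lipschitz and vanishes at $0$. Its subclass with $\sigma(t)=\max\{t,0\}$ is $\mathcal C_{\rm ReLU}$.*

Nice activations are those of Magner (2021), and include the identity and $\tanh$. Replacing the norm bound $1$ by another constant amounts to rescaling the noise and $\sigma$.

The constraint in Magner (2021) bounds the full product of the norms and the sum of the weight norms. For the identity and the ReLU, scale can be moved freely between layers, so that constraint is equivalent to ours. For other nice activations the two differ. We allow identity weights at large depth, and we bound the partial products, which keeps every layer in the nearly linear range of $\sigma$.

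**Noise model** The test sees $H=\hat H+\epsilon_{res}U$, where the coordinates of $U$ are independent and uniform on $[-1,1]$. The coordinates of $\hat H$ are typically $O(1/n)$, so we define the *signal-to-noise ratio* by $s=1/(n\epsilon_{res})$.

**Definition 3 (Capacity)** *Fix $\alpha\in(0,1)$. Given $n,d,K,s$, let $k^*(\mathcal C)$ be the largest $k$ for which some $k$ graphons, some GCN in $\mathcal C$ of dimension $d$ and depth $K$, and some test achieve $\Pr[\hat B\neq B]\le\alpha$. The* capacity *of $\mathcal C$ is $\log k^*(\mathcal C)$.*

Throughout, $d\to\infty$, while $s$ and $n$ vary arbitrarily subject to

$$s\ge1,\qquad n\ge s\max\{s,d\}.\tag{1}$$

For $s=1$ this is the whole range $d\le n$. Implied constants depend only on $\ell$, $\alpha$ and, for $\mathcal C_\sigma$, on $\sigma$.

### 2.2. Main results

#### 2.2.1. Smooth activations

**Theorem 4 (Capacity of smooth GCNs)** *For every nice $\sigma$ and every depth $1\le K\le\sqrt n$,*

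$$\log k^*(\mathcal C_\sigma)=\Theta\Big(d\log\big(1+\sqrt{s/d}\big)\Big).$$

*If $s/d\to\infty$, then $\log k^*(\mathcal C_\sigma)=(1+o(1))\,d\log(s/d)$.*

A smooth GCN therefore carries a vanishing amount of class information per coordinate unless $s$ is at least of order $d$.

#### 2.2.2. Lipschitz activations

**Theorem 5 (Capacity of ReLU and Lipschitz GCNs)** *For $\mathcal C\in\{\mathcal C_{\rm ReLU},\mathcal C_{\rm Lip}\}$ and every depth $K\ge1$,*

$$\log k^*(\mathcal C)=\Theta\Big(d\log\big(1+s/\sqrt{\log d}\big)\Big).$$

*If $s/\sqrt{\log d}\to\infty$, then $\log k^*(\mathcal C)=(1+o(1))\,d\log(s/\sqrt{\log d})$.*

Capacity is nondecreasing in $d$, because a network can be padded with zero columns. Inverting the two theorems gives the following.

**Corollary 6 (Dimension needed for $k$ classes)** *Fix $s\ge1$, and let $k\to\infty$ with $n\ge\log^3k$ and $K\le\sqrt n$. The least $d$ for which $k^*\ge k$ is $\Theta(\log^2k)$ for $\mathcal C_\sigma$. It is $\Theta(\log k\sqrt{\log\log k})$ for $\mathcal C_{\rm ReLU}$ and $\mathcal C_{\rm Lip}$.*

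**Remark 7** *Magner (2021) takes the hypotheses to be pairwise $\delta$-exceptional, meaning that their normalized degree functions are within $\delta$ in $L^1$ after rearrangement. For fixed $\delta>0$, this restriction changes none of our results. The graphons that we construct for Theorem 4 are pairwise $o(1)$-exceptional, and those for Theorem 5 all have constant degree $1/2$. The error probability of both constructions tends to $0$ whenever $n/(s\max\{s,d\})\to\infty$.*

To state the stability theorem, put $\gamma=\ell^2/2$. Call a graph on $[n]$ *good* if every two vertices have at least $\gamma n$ common neighbors. By the Chernoff bound, $G\sim W$ is good with probability $1-o(1)$, uniformly in $W\ge \ell$.

For a permutation $\iota$ of $[n]$, let $G^\iota$ have adjacency matrix $(A_{\iota(u)\iota(v)})$. Given a GCN, write $Z=n\hat H$ and

$$\operatorname{dist}(G,G')=\max_{c\in[d]}\Big(\mathbb E_\iota\big|Z_c(G^\iota)-Z_c(G'^{\,\iota})\big|^2\Big)^{1/2},$$

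where $\iota$ is uniformly random. We write $\|\cdot\|_{op}$ for the spectral norm.

**Theorem 8 (Stability under random labeling)** *There is a constant $C=C(\ell)$ such that, for every GCN in $\mathcal C_{\rm Lip}$ and all good graphs $G,G'$ on $[n]$,*

$$\operatorname{dist}(G,G')\le C\left(\frac{\|A-A'\|_{op}}n+\frac1{\sqrt n}\right).$$

The average over $\iota$ is essential. For a fixed labeling, rewiring one vertex can change $Z_c$ by a constant.

#### 2.2.3. Gaussian noise

**Theorem 9 (Capacity under Gaussian noise)** *Suppose instead that the coordinates of $U$ are independent standard Gaussians. Then Theorems 4 and 5 hold with the orders*

$$d\log\big(1+(s/d)^{2/3}\big)\qquad\text{and}\qquad d\log\big(1+s^2/\log d\big),$$

*respectively, and with the same asymptotic formulas at high signal-to-noise ratio.*

## 3. Conclusions

The number of classes that a norm-constrained GCN can separate depends on what the network can measure about an unlabeled graph. A smooth network essentially measures a list of random walk probabilities. A ReLU network can also measure the overlap between two neighborhoods. This nearly squares its capacity, and regularity shows that no other Lipschitz activation or depth gains more than a further constant factor.

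We have not determined the leading constants at bounded $s$. It also remains open what happens beyond the range (1), where the network can resolve the sampling fluctuations of the graph.

## 4. Proofs

### 4.1. Common framework

We prove Theorems 4, 5 and 9 together. Set $\nu=1$ for uniform noise and $\nu=2$ for Gaussian noise. The test observes $Y=nH=Z+U/s$. Define

$$\delta_*=\begin{cases}\max\{1/d,\ (ds^\nu)^{-1/(\nu+1)}\}&\text{in the smooth case,}\\ 1/\sqrt{\log d}&\text{in the Lipschitz case,}\end{cases}$$

$$\lambda_*=s\delta_*,\qquad \Psi=\frac d\nu\log(1+\lambda_*^\nu),\qquad\Gamma=d\min\{1,\lambda_*^\nu\}.$$

All three theorems say that $\log k^*=\Theta(\Psi)$, and that $\log k^*\sim d\log\lambda_*$ when $\lambda_*\to\infty$.

We have $\Gamma=O(\Psi)$, and $\Gamma=\Theta(\Psi)$ when $\lambda_*$ is bounded. In the smooth case $\Gamma=1/\delta_*\ge d^{1/3}$, and in the Lipschitz case $\Gamma\ge d/\log d$. By (1),

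$$\min\{\delta_*,1/s\}\ge n^{-1/2}.\tag{2}$$

For vectors in $\mathbb R^n$, let $\langle f,g\rangle=\frac1n\sum_vf_vg_v$, $\|f\|=\langle f,f\rangle^{1/2}$ and $\operatorname{osc}f=\max f-\min f$. Products and quotients of vectors are entrywise. Put $T=A/n$ and $p=T\mathbf 1$, so that $\hat Ah=(Th)/p$. A good graph has the following properties.

- We have $\gamma\le p\le1$ and $\hat A_{vi}\le1/(\gamma n)$. Hence $x^{(j)}:=(\hat A^T)^j\mathbf 1$ satisfies $0\le x^{(j)}\le1/\gamma$ and $\langle x^{(j)},\mathbf 1\rangle=1$.
- Any two rows of $\hat A$ share mass at least $\gamma$. Hence $\operatorname{osc}(\hat Ah)\le(1-\gamma)\operatorname{osc}h$.
- The stationary distribution satisfies $\gamma/n\le\pi_v\le1/(\gamma n)$, and $\hat A$ is a contraction of $L^2(\pi)$.

Both upper bounds follow from the next lemma.

**Lemma 10 (Covering bound)** *Fix a constant $C_1\ge1$ and a GCN. Suppose that there is a set $\mathcal N$ of at most $e^{C_1\Gamma}$ graphs such that every good graph has a relabeling within $\operatorname{dist}$-distance $C_1\delta_*$ of a member of $\mathcal N$. If this GCN distinguishes $k$ graphons with error at most $\alpha$, then*

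$$\log k\le\Psi+O(\Gamma).\tag{3}$$

**Proof** Put $\lambda=C_1\lambda_*$. For each isomorphism class of good graphs, fix a representative $G_0$ and some $G'\in\mathcal N$ with $\operatorname{dist}(G_0,G')\le C_1\delta_*$. Conditionally on $B$ and on the isomorphism class, the sample has the law of $G_0^\iota$. We may therefore write

$$sY=sZ(G'^{\,\iota})+V+U,\qquad\mathbb E_\iota V_c^2\le\lambda^2,$$

with $U$ independent of $(\iota,V)$.

Let $g$ be the density of $U_c$. We choose a comparison density $h$ and define $R$ by

$$\prod_{c=1}^d\frac{g(U_c)}{h(U_c+V_c)}=(1+\lambda^\nu)^{d/\nu}e^R.$$

For uniform noise, take $h(y)=e^{-(|y|-1)_+/\lambda}/(2+2\lambda)$. Then $R=\lambda^{-1}\sum_c(|U_c+V_c|-1)_+$. For fixed $v$, the mean of $(|U_c+v|-1)_+$ is $v^2/4$ if $|v|\le2$, and $|v|-1$ otherwise. This is at most $\min\{v^2,|v|\}$, so $\mathbb ER\le d\min\{\lambda,1\}$.

For Gaussian noise, take $h$ to be the $N(0,1+\lambda^2)$ density. Then

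$$R\le\frac{\sum_c(V_c^2+2V_cU_c)}{2(1+\lambda^2)},\qquad \mathbb ER_+\le\frac{d\lambda^2/2+\lambda\sqrt d}{1+\lambda^2}\le1+d\min\{\lambda^2,1\}.$$

In both cases $\mathbb ER_+\le C\Gamma$.

Let $\kappa$ be the sum, over $G'\in\mathcal N$, of the laws of $sZ(G'^{\,\iota})+\zeta$, where $\zeta\sim h^{\otimes d}$ is independent of $\iota$. This measure has total mass $|\mathcal N|$. For every hypothesis $b$, measurable set $E$ and $t>0$,

$$\Pr[G\text{ good},\ R\le t,\ sY\in E\mid B=b]\le(1+\lambda^\nu)^{d/\nu}e^t\kappa(E).$$

We may assume that the test is deterministic. Summing over its disjoint decision regions and applying Markov's inequality gives

$$1-\alpha\le o(1)+\frac{C\Gamma}t+\frac{|\mathcal N|(1+\lambda^\nu)^{d/\nu}e^t}k.$$

Take $t=3C\Gamma/(1-\alpha)$. Since $\frac d\nu\log(1+\lambda^\nu)\le\Psi+O(\Gamma)$, we obtain (3). ∎

### 4.2. Upper bound for smooth activations

We first linearize the network, in the manner of Magner et al. (2020).

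**Lemma 11 (Linearization)** *For a GCN in $\mathcal C_\sigma$, let $a=\hat M^{(0)}\Theta^{(0)}\cdots\Theta^{(K-1)}$. On every good graph,*

$$Z_c=\sum_ia_{ic}x_i^{(K)}+O(K/n).$$

**Proof** If $P_K=0$, both $Z$ and $a$ vanish, so assume $P_K>0$. For large $n$ and $|t|\le1/(\gamma n)$, we have $|\sigma(t)|\le|t|$ and $|\sigma(t)-t|\le Ct^2$. By induction, the arguments of $\sigma$ in layer $j$ have absolute value at most $P_j/(\gamma n)$. Hence

$$\hat M^{(j)}=\hat A\hat M^{(j-1)}\Theta^{(j-1)}+E_j,$$

where the entries of $E_j$ are $O(P_j^2/n^2)$. When we unroll this identity, the later matrix products enlarge the maximum entry of $E_j$ by a factor of at most $P_K/P_j$. Thus $\hat M^{(K)}-\hat A^Ka$ has entries $O(K/n^2)$. Summing the rows proves the claim. ∎

The columns of $a$ have $\ell_1$ norm at most $1$, and each $\iota(i)$ is uniform on $[n]$. Minkowski's inequality therefore gives, for good graphs,

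$$\operatorname{dist}(G,G')\le\|x^{(K)}(G)-x^{(K)}(G')\|+O(K/n).$$

The last term is $O(\delta_*)$, by (2) and $K\le\sqrt n$.

Label each good graph so that $x^{(K)}$ is nondecreasing, and view this vector as a step function on $[0,1]$. The nondecreasing functions $[0,1]\to[0,1/\gamma]$ can be covered by $e^{C/\delta}$ balls of $L^2$ radius $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Take $\delta=\delta_*=1/\Gamma$, and choose one good graph from each ball that contains one. Lemma 10 now gives (3) for $\mathcal C_\sigma$.

### 4.3. Proof of Theorem 8

Put $\Delta=\|T-T'\|_{op}$, where primes refer to $G'$. Note that $\|p-p'\|\le\Delta$. We may assume $P_K>0$.

Running the network on $G^\iota$ gives the same output as running it on $G$ with row $i$ of the initial embedding placed at vertex $\iota(i)$. We take the second view. Set

$$X^{(j)}=\frac{n}{P_j}\hat M^{(j)},\qquad \sigma_j(t)=\frac n{P_j}\,\sigma\Big(\frac{P_jt}n\Big).$$

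Each $\sigma_j$ is $1$-Lipschitz and vanishes at $0$. The columns of $X^{(j)}$ satisfy

$$X^{(1)}_c(v)=\sigma_1\Big(\sum_i\frac{a_{ic}A_{v\iota(i)}}{p_v}\Big),\qquad X^{(j+1)}=\sigma_{j+1}(\hat AX^{(j)}\Theta_j),\qquad Z_c=P_K\langle\mathbf 1,X^{(K)}_c\rangle.$$

Here $a=\hat M^{(0)}\Theta^{(0)}/P_1$ and $\Theta_j=(P_j/P_{j+1})\Theta^{(j)}$ have columns of $\ell_1$ norm at most $1$.

**The first layer** The vectors $X_c^{(1)}$ and $X_c'^{(1)}$ need not be close in norm. We show instead that, for every deterministic $\psi\in[-1,1]^n$,

$$\Big(\mathbb E_\iota\langle\psi,X^{(1)}_c-X'^{(1)}_c\rangle^2\Big)^{1/2}\le C(\Delta+n^{-1/2}).\tag{4}$$

Drop the index $c$. Let $I=\{i:|a_i|>2/n\}$, so that $|I|\le n/2$, and put $a_0=\sum_{i\notin I}a_i$. For fixed $v$, the sum $\sum_{i\notin I}a_iA_{v\iota(i)}$ has mean $a_0p_v$. By the variance formula for sampling without replacement, its variance is at most

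$$\frac n{n-1}\,p_v(1-p_v)\sum_{i\notin I}a_i^2\le\frac1n.$$

The same holds in $G'$. At a cost of $C(\Delta+n^{-1/2})$ in (4), we may therefore replace the two vectors by

$$F(v)=\sigma_1\Big(a_0+\sum_{i\in I}\frac{a_iA_{v\iota(i)}}{p'_v}\Big),\qquad F'(v)=\sigma_1\Big(a_0+\sum_{i\in I}\frac{a_iA'_{v\iota(i)}}{p'_v}\Big).$$

Pass from $F'$ to $F$ by changing one index $i\in I$ at a time, as in the counting lemma of Lovász and Szegedy (2006). Every function of a single bit is affine. The change at step $i$ therefore equals

$$(A-A')_{v\iota(i)}\,\beta_i(v),$$

where $|\beta_i(v)|\le|a_i|/\gamma$, and $\beta_i$ depends on $\iota$ only through its restriction to $I\setminus\{i\}$. By symmetry of $A-A'$, the inner product of this change with $\psi$ is the value of $(T-T')(\psi\beta_i)$ at $\iota(i)$.

Given that restriction, $\iota(i)$ is uniform on at least $n/2$ vertices. The conditional second moment of the inner product is thus at most

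$$2\|(T-T')(\psi\beta_i)\|^2\le2\Delta^2a_i^2/\gamma^2.$$

Minkowski's inequality and $\sum_i|a_i|\le1$ prove (4). Taking $\psi=\mathbf 1$ settles the case $K=1$.

**The later layers** For a vector $h$ depending on $\iota$, let $\|h\|_*^2=\mathbb E_\iota\sum_v\pi_vh_v^2$, where $\pi$ is stationary for $G$. Put

$$\varepsilon_j=\max_c\|\hat AX^{(j)}_c-\hat A'X'^{(j)}_c\|_*.$$

The matrix $\hat A-\hat A'$ annihilates constants. Center $h$ at the midpoint of its range in the identity

$$(\hat A-\hat A')h=\frac{(T-T')h}p+\Big(\frac1p-\frac1{p'}\Big)T'h.$$

This gives $\|(\hat A-\hat A')h\|\le\gamma^{-2}\Delta\operatorname{osc}h$.

Neither $\Theta_j$ nor $\sigma_{j+1}$ increases the largest oscillation of a column. Hence $\operatorname{osc}X'^{(j)}_c\le(2/\gamma)(1-\gamma)^{j-1}$, which is the familiar oversmoothing effect (Oono and Suzuki, 2020). It follows that

$$\|(\hat A-\hat A')X'^{(j)}_c\|_*\le C\Delta(1-\gamma)^{j-1}.\tag{5}$$

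Apply (4) with $\psi$ equal to each row of $A$. This bounds $\|\hat A(X_c^{(1)}-X_c'^{(1)})\|_*$, and together with (5) it yields $\varepsilon_1\le C(\Delta+n^{-1/2})$.

The bounds on $\Theta_j$ and $\sigma_{j+1}$ give $\|X^{(j+1)}_c-X'^{(j+1)}_c\|_*\le\varepsilon_j$. Since $\hat A$ contracts $\|\cdot\|_*$, (5) implies

$$\varepsilon_{j+1}\le\varepsilon_j+C\Delta(1-\gamma)^j.$$

The increments are summable, so $\varepsilon_j\le C(\Delta+n^{-1/2})$ for all $j$. For $K\ge2$, we conclude from $\operatorname{dist}(G,G')\le\gamma^{-1/2}\varepsilon_{K-1}$. ∎

### 4.4. Upper bound for Lipschitz activations

**Lemma 12 (Covering graphs in spectral norm)** *Let $0<\delta\le1/2$ and $n\ge\delta^{-4}$. The graphs on $[n]$ can be divided into at most $\exp(2^{C/\delta^2})$ classes, with $C$ absolute, so that for any two graphs in one class, the first can be relabeled to satisfy $\|T-T'\|_{op}\le14\delta$.*

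**Proof** Let $(\theta_j,f_j)$ be the eigenpairs of $T$, orthonormal for $\langle\cdot,\cdot\rangle$. Parseval's identity for row $v$ of $A$ gives $\sum_j\theta_j^2f_j(v)^2\le1$. In particular, $J=\{j:|\theta_j|>\delta\}$ has at most $\delta^{-2}$ elements.

For $j\in J$ and $v\in[n]$, round $\theta_jf_j(v)$ to an adjacent multiple $g_j(v)$ of $\delta$, independently and without bias. Consider the Gram matrix of the error vectors $g_j-\theta_jf_j$. Its diagonal entries are at most $\delta^2$. The squares of its off-diagonal entries have expected sum at most $|J|^2\delta^4/n\le\delta^4$. We can therefore fix a rounding whose Gram matrix has norm at most $2\delta^2$. Then the operator $T_1h=\sum_{j\in J}g_j\langle f_j,h\rangle$ satisfies

$$\|T-T_1\|_{op}\le\delta+\sqrt2\,\delta\le3\delta.$$

Partition the vertices by the integer vector $(g_j(v)/\delta)_{j\in J}$. Its $\ell_1$ norm is at most $\sqrt{|J|}/\delta+|J|\le2\delta^{-2}$. The number of parts is therefore at most

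$$2^{|J|}\binom{|J|+\lfloor2\delta^{-2}\rfloor}{|J|}\le L:=\lfloor2^{4/\delta^2}\rfloor.$$

Let $\Pi$ be the projection that averages over parts. Since $\Pi T_1=T_1$, we have $\|T-\Pi T\|_{op}\le3\delta$. By symmetry of $T$, it follows that $\|T-\Pi T\Pi\|_{op}\le6\delta$.

Index the parts by $[L]$, allowing empty ones. Record the block values of $n\Pi T\Pi$ to precision $\delta$, and the part sizes to precision $\delta^2n/L$. The number of possible records is at most

$$(1+1/\delta)^{L^2}(1+L/\delta^2)^L\le\exp(2^{C/\delta^2}).$$

Two graphs with the same record can be aligned so that all but $\delta^2n$ vertices lie in parts of the same index. Their matrices $\Pi T\Pi$ then differ by at most $\sqrt3\,\delta$ in Frobenius norm. The triangle inequality finishes the proof. ∎

Apply the lemma with $\delta=C_2/\sqrt{\log d}$, where $C_2$ is large enough that $2^{C/\delta^2}\le\sqrt d\le\Gamma$. Choose one good graph from each class that contains one. By Theorem 8 and (2), these graphs satisfy the hypothesis of Lemma 10 for every GCN in $\mathcal C_{\rm Lip}$. This proves (3) for that class.

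### 4.5. Lower bounds

Fix $\eta\in(0,1/10)$. Constants in this section may also depend on $\eta$. For a target accuracy $\rho>0$, put

$$r(\rho)=\big\lceil(4/(\eta s\rho))^\nu\big\rceil.$$

**Proposition 13 (Two codes)** *Let $m\to\infty$ be an integer, and consider either of the following settings.*

*(a) The class is $\mathcal C_\sigma$ with $K\le\sqrt n$, and $Q=m$, $\rho_0=1/m$.*

*(b) The class is $\mathcal C_{\rm ReLU}$, and $m\ge m':=\lceil\log d\rceil$, $Q=mm'$, $\rho_0=1/\sqrt{m'}$.*

*If $\rho\le\rho_0$ and $Q\,r(\rho)\le d$, then some GCN in the class distinguishes some $k$ graphons with*

$$\log k\ge Q\big[(1-9\eta)\log(\rho_0/\rho)-C\big],\qquad\Pr[\hat B\ne B]\le o(1)+\frac C{\rho\sqrt n}.$$

**Proof** The two settings share a coding scheme and a way of reading the output.

**Random coding** We will define graphons $W_w$, with $w$ drawn from a distribution $\mu$, and a set $S(Y)$ of candidate values of $w$. Put $t=\lceil(1-9\eta)Q\rceil$. We will show that

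$$\sup_Y\mu(S(Y))\le\theta:=e^{CQ}(\rho/\rho_0)^t,\qquad\Pr[w\notin S(Y)]\le o(1)+\frac C{\rho\sqrt n},\tag{6}$$

where $w\sim\mu$ and $G\sim W_w$.

Given (6), draw $k=\lceil e^{-Q}/\theta\rceil$ parameters independently from $\mu$. Decode to the unique one in $S(Y)$, if there is one. The false parameters are independent of $Y$, so they add at most $(k-1)\theta\le e^{-Q}$ to the mean error. Some realization of the parameters then satisfies the proposition.

**Reading the output** We use identity weights, so the columns of the network do not interact. The initial embedding has $Q$ distinct nonzero columns of $\ell_1$ norm $1$, which we call *queries*. Each is repeated $r=r(\rho)$ times, and the remaining columns are zero.

For each query we form an estimate $y$ of its noiseless output $Z$. Under Gaussian noise, $y$ is the mean of the $r$ readings. Under uniform noise, it is their maximum minus $1/s$. In both cases

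$$\mathbb E|y-Z|\le\frac{2}{sr^{1/\nu}}\le\frac{\eta\rho}2.$$

These errors are independent across queries. With probability $1-o(1)$, at most $2\eta Q$ of them exceed $\rho/2$.

Each query will also have an *ideal value* $z$, determined by $w$ and the latent positions, such that

$$\mathbb E\big[|Z-z|\,\mathbf 1_{G\text{ good}}\big]\le Cn^{-1/2}.\tag{7}$$

Call the query *accurate* if $|y-z|\le\rho$. By Markov's inequality, all but $3\eta Q$ queries are accurate, except with probability $o(1)+C/(\rho\sqrt n)$.

**Setting (a): storing the message in degrees** Let $q=\lceil m/\eta\rceil$, and let $\mu$ be uniform on $[0,1]^q$. Divide $[0,1]$ into $2q$ equal blocks indexed by $(b,\xi)\in[q]\times\{\pm1\}$. Put

$$f(u)=1+\xi\,\frac{b-1+w_b}{4q}\quad\text{on block }(b,\xi),\qquad W_w(u,v)=\tfrac12f(u)f(v).$$

Then $\int f=1$ and $1/4\le W_w\le1$. The queries are the standard basis vectors $e_1,\dots,e_m$, with ideal values $z_i=f(u_i)$.

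To prove (7), let $\mathbf f=(f(u_v))_v$ and $T_0h=\frac12\mathbf f\langle\mathbf f,h\rangle$. A symmetric $n\times n$ matrix with independent centered entries bounded by $1$ has expected spectral norm $O(\sqrt n)$ (Vershynin, 2018, Corollary 4.4.8). Hence $\mathbb E\|T-T_0\|_{op}=O(n^{-1/2})$. Since $\int f=1$, also $\mathbb E\|p-\mathbf f/2\|=O(n^{-1/2})$.

On a good graph, $h=x^{(K-1)}/p$ is bounded by $\gamma^{-2}$ and satisfies $\langle p,h\rangle=1$ and $x^{(K)}=Th$. Therefore

$$x^{(K)}-\mathbf f=(T-T_0)h+\mathbf f\,\langle\mathbf f/2-p,\,h\rangle.$$

It follows that $\mathbb E[\|x^{(K)}-\mathbf f\|\mathbf 1_{G\text{ good}}]=O(n^{-1/2})$. Exchangeability and Lemma 11 now give (7).

Let $S(Y)$ consist of those $w$ for which there are $t$ queries $i$ and distinct indices $b_i\in[q]$ with

$$\Big|\,b_i-1+w_{b_i}-4q|y_i-1|\,\Big|\le4q\rho.$$

For fixed $i$, the $\mu$-probability of this inequality, summed over all values of $b_i$, is at most $8q\rho$. Distinct coordinates of $w$ are independent, so $\mu(S(Y))\le2^m(8q\rho)^t$. This is the first part of (6).

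Call vertex $i\le m$ *fresh* if its block index $b$ differs from those of all earlier vertices. Given the earlier positions, this has probability at least $1-\eta$. So at least $(1-2\eta)m$ vertices are fresh, with probability $1-o(1)$. Discarding at most $3\eta m$ inaccurate queries leaves at least $t$, and these witness $w\in S(Y)$. This proves (6).

**Setting (b): storing the message in common neighborhoods** Let $q=\lceil(m+m')/\eta\rceil$ and $D=C_0m'$, where $C_0$ is a large absolute integer. Let $\mu$ be uniform on $[-1,1]^{q\times D}$, and write $w_b\in\mathbb R^D$ for row $b$.

Divide $[0,1]$ into two kinds of blocks:

- *data blocks* $(b,\xi)\in[q]\times\{\pm1\}$, each of measure $(1-\eta)/(2q)$;
- *probe blocks* $(l,\xi')\in[D]\times\{\pm1\}$, each of measure $\eta/(2D)$.

Set $W_w=\frac12+\frac14\xi\xi'w_{bl}$ between data block $(b,\xi)$ and probe block $(l,\xi')$, and $W_w=\frac12$ elsewhere. This graphon is at least $1/4$ and has constant degree $1/2$.

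The queries are $(e_i-e_j)/2$ for $1\le i\le m<j\le m+m'$. Their ideal values are

$$z_{ij}=\int_0^1W_w(u_i,u)\big(1-W_w(u_j,u)\big)\,du.$$

If $u_i$ and $u_j$ lie in data blocks $(b_i,\xi_i)$ and $(b_j,\xi_j)$, then

$$z_{ij}=\frac14-\frac\eta{16D}\,\xi_i\xi_j\,w_{b_i}\cdot w_{b_j}.\tag{8}$$

To prove (7), put $h_v=(A_{vi}-A_{vj})_+=A_{vi}(1-A_{vj})$. On a good graph, the first layer outputs $h/(2np)$. This vector is nonnegative, so later ReLUs act as the identity. Since $x^{(K-1)}/p=\hat A^{K-1}(1/p)$, the output is

$$Z=\Big\langle\hat A^{K-1}\frac1{2p},\ h\Big\rangle=\langle\mathbf 1,h\rangle+O\big(\|p-\tfrac12\mathbf 1\|\big).$$

The last step uses that $\hat A$ fixes constants and contracts $L^2(\pi)$. Every degree is $\mathrm{Bin}(n-1,1/2)$, so $\mathbb E\|p-\frac12\mathbf 1\|=O(n^{-1/2})$. Given $w,u_i,u_j$, the $h_v$ with $v\ne i,j$ are independent Bernoulli variables of mean $z_{ij}$. This proves (7), uniformly in $K$.

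A *guess* consists of a subset of $[m+m']$, distinct indices $b_v\in[q]$ and signs $\xi_v$ for its vertices, and $t$ queries with both endpoints in the subset. Let $S(Y)$ consist of those $w$ for which some guess has the following two properties.

1. The matrix with columns $w_{b_j}$, for the vertices $j>m$ of the subset, has smallest singular value at least $\sqrt D/2$.
2. For each of the $t$ queries, the right side of (8) is within $\rho$ of $y_{ij}$.

Since $\log q=O(m')$, the number of guesses is at most $(2q+1)^{m+m'}2^Q\le e^{CQ}$. This is the step that requires $m'$ to be of order $\log d$.

Fix a guess, and condition on rows $w_{b_j}$, $j>m$, that satisfy property 1. Suppose that a vertex $i\le m$ belongs to $t_i$ of the chosen queries. Property 2 confines $t_i$ inner products with $w_{b_i}$ to intervals of length $32D\rho/\eta$.

If $w_{b_i}$ were a standard Gaussian vector, these inner products would have covariance at least $D/4$ times the identity, and hence joint density at most $D^{-t_i/2}$. The uniform density on $[-1,1]^D$ is at most $3^D$ times the standard Gaussian density. So the constraints on $w_{b_i}$ hold with probability at most $3^D(32\rho\sqrt D/\eta)^{t_i}$. The rows are independent, and therefore

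$$\mu(S(Y))\le e^{CQ}\,3^{Dm}\big(32\rho\sqrt D/\eta\big)^t\le e^{C'Q}(\rho/\rho_0)^t.$$

For the second part of (6), call a vertex $v\le m+m'$ *fresh* if it lies in a data block whose index $b$ has not occurred earlier. Given the earlier positions, this has probability at least $1-2\eta$. With probability $1-o(1)$, a fraction at least $1-3\eta$ of each of the groups $\{v\le m\}$ and $\{v>m\}$ is fresh. Then at least $(1-6\eta)Q$ queries have two fresh endpoints. Discarding the inaccurate ones leaves at least $t$, and these satisfy property 2 with the true indices and signs.

The fresh vertices have distinct indices, chosen independently of $w$, so their rows are independent and uniform. A $D\times m''$ matrix with independent uniform entries in $[-1,1]$ has smallest singular value at least $\sqrt{D/3}-C\sqrt{m''}-\tau$ with probability at least $1-2e^{-c\tau^2}$, for absolute constants $C,c$ (Vershynin, 2018, Theorem 4.6.1). Here $m''\le m'=D/C_0$. For large $C_0$, property 1 thus holds with probability $1-o(1)$. This proves (6) and the proposition. ∎

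**Choice of parameters** Let $\Lambda\ge4/\eta$ be a large constant.

*Case 1: $\lambda_*\ge\Lambda^2$.* Take $\rho=\Lambda/s$, so that $r(\rho)=1$. Take $m=d$ in setting (a), and $m=\lfloor d/m'\rfloor$ in setting (b). Then $Q=(1-o(1))d$ and $\rho_0/\rho\ge\lambda_*/(2\Lambda)$. Proposition 13 gives

$$\log k\ge(1-o(1))\,d\Big[(1-9\eta)\log\frac{\lambda_*}{2\Lambda}-C\Big].\tag{9}$$

For large $\Lambda$, this is $\Omega(d\log\lambda_*)=\Omega(\Psi)$.

*Case 2: $\lambda_*<\Lambda^2$.* In setting (a), take $\rho=\Lambda\delta_*$ and $m=\lfloor1/(\Lambda\rho)\rfloor=\lfloor\Gamma/\Lambda^2\rfloor$. Then

$$m\,r(\rho)\le\Lambda^{-2}\,\Gamma\,(1+\lambda_*^{-\nu})\le2d/\Lambda^2\le d.$$

In setting (b), take $\rho=\rho_0/\Lambda$ and $m=\lfloor d/(m'r(\rho))\rfloor$. Here $r(\rho)=O(1+\lambda_*^{-\nu})=O(\log d)$, so $m\ge m'$.

In both settings $Q=\Omega(\Gamma)$ and $\rho_0/\rho\ge\Lambda$. For large $\Lambda$, Proposition 13 gives $\log k\ge Q=\Omega(\Psi)$.

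By (2), every one of these choices has $\rho\sqrt n\ge\Lambda$ for large $d$. The error is therefore at most $o(1)+C/\Lambda$, which is below $\alpha$ for large $\Lambda$. If $n/(s\max\{s,d\})\to\infty$, then $\rho\sqrt n\to\infty$ and the error tends to $0$, as stated in Remark 7.

Taking $\eta=1/20$ proves $\log k^*=\Omega(\Psi)$. When $\lambda_*\to\infty$, (9) applies for every fixed $\eta$, so $\log k^*\ge(1-o(1))\,d\log\lambda_*$. Together with (3) and the inclusion $\mathcal C_{\rm ReLU}\subset\mathcal C_{\rm Lip}$, this proves Theorems 4, 5 and 9. ∎
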